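# A COUNTING PROOF OF THE OPTIMALITY OF THE DISCRETE UNIVERSAL IMAGE DENOISER UNDER A CORRECTED GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In [1], Ordentlich, Seroussi, Verdú, Weinberger and Weissman adapted their *discrete universal denoiser* (DUDE) [2] to images corrupted by a known, invertible, memoryless channel. Their main theorem, whose proof they deferred, says that for every clean image the DUDE almost surely does asymptotically as well as the best sliding-window rule chosen with knowledge of that image. Here we prove this, under a corrected bound on the window size, by expanding a moment and counting its nonzero terms.

The correction is unavoidable, because the theorem is false as printed. Its hypothesis bounds the *radius* of the window by a logarithm of the image size, whereas it is the *area* that must be so bounded. Let $M$ be the alphabet size, $k$ the number of pixels in a context, and $t$ the shorter side of the image. The counting proof assumes $kM^k=o(t^2/\log t)$. This is the two-dimensional form of the hypothesis of [2], and it is much weaker than the condition $kM^k=o(t^{1/4})$ obtained from [1] by putting area in place of radius. A separate short argument reaches $M^k=o(t^2)$, and we show that for symmetric channels no denoiser can go further. We therefore obtain the theorem for every growth rate at which it holds for all channels.

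The simplest earlier proofs known to us are those of [2, 3] for sequences and [4] for square images. They de-interleave the data into sparse classes, condition on the symbols outside a class, apply an exponential inequality within it, and finish with union bounds over the classes and over the rules or contexts. McDiarmid's martingale inequality can replace the de-interleaving [5, 6]. The counting proof needs no de-interleaving, no exponential or martingale inequality, and no union bound over rules or contexts. Its only tools are the Cauchy–Schwarz and Markov inequalities and the Borel–Cantelli lemma.

We keep from [2] the deterministic reduction to estimated counts, and prove it again in Lemma 1. The closest precedent for Lemma 2 is Ordentlich's variance computation for a single fixed denoiser [5, Proposition 1]. We apply the same cancellation to high moments of the whole array of counts, which handles all rules at once and gives almost sure convergence. Expanding moments in this way goes back to Cantelli's proof of the strong law of large numbers.

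Sections 2 and 3 set up the problem and the denoiser, and Section 4 states the results. Section 5 contains the counting proof and its consequence for stationary sources. Section 6 determines the exact range of window sizes, and Section 7 gives a binary counterexample to the printed statements. Section 8 concludes.

## 2. PROBLEM SETTING AND NOTATION

The setting is that of [1]. Pixels take values in an alphabet $\mathcal A$ of finite size $M\ge2$. A clean image $\mathbf x\in\mathcal A^{\mathbb N^2}$ gives rise to a noisy image $\mathbf Z$ with independent components, where $P(Z_i=b)=\Pi(x_i,b)$. The matrix $\mathbf\Pi$ is known and invertible, and we put
$$\gamma=1+\max_{b}\sum_{a}|\Pi^{-1}(b,a)|.$$
Reconstructing $a$ as $\hat x$ costs $\Lambda(a,\hat x)\in[0,\Lambda_{\max}]$.

A denoiser $\hat X$ observes $\mathbf Z$ on the rectangle $V_{m\times n}=\{1,\dots,m\}\times\{1,\dots,n\}$. We write $N=mn$ and $t=\min\{m,n\}$, and "$m,n\to\infty$" means $t\to\infty$. The loss of the denoiser is
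$$L_{\hat X}=\frac1N\sum_{i\in V_{m\times n}}\Lambda(x_i,\hat X[i]).$$

For a radius $r$, let $\mathcal B_r=\{i\in\mathbb Z^2:\|i\|_2\le r\}$, $\mathcal S_r=\mathcal B_r\setminus\{(0,0)\}$ and $k=|\mathcal S_r|$. Thus $k\sim\pi r^2$ as $r\to\infty$. The *interior*
$$I=\{i:\mathcal B_r+i\subseteq V_{m\times n}\}$$
omits at most $2r(m+n)\le4rN/t$ locations of the rectangle. The *context* of $i\in I$ is $C_i=(Z_{i+s})_{s\in\mathcal S_r}$. It has $M^k$ possible values and does not involve $Z_i$.

## 3. DESCRIPTION OF THE DENOISER

For $a,b\in\mathcal A$ and a context $c$, define
$$\hat q(a,c,b)=\sum_{i\in I:\,C_i=c}\Pi^{-1}(Z_i,a)\,\Pi(a,b).\tag{1}$$
At an interior location $i$ the DUDE outputs $\hat f(C_i,Z_i)$, where
$$\hat f(c,b)=\arg\min_{\hat x\in\mathcal A}\sum_a\hat q(a,c,b)\,\Lambda(a,\hat x).\tag{2}$$
This is rule (1) of [1] with the matrix product written out. Ties are broken in a fixed order, and the output outside $I$ is arbitrary.

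The universal denoiser uses the radius $r=g(t)$, where $g$ is nondecreasing and unbounded. Its context size $k$ is then a function of $t$, and we denote its loss by $L_{\mathsf{univ}}$. The requirement printed in [1] is $g(t)M^{g(t)}=o(t^{1/4})$. We consider instead
$$kM^k=o(t^2/\log t)\tag{3}$$
and the slightly weaker
$$M^k=o(t^2).\tag{4}$$
For $g(t)=\alpha\sqrt{\log_Mt}$, both hold if $0<\alpha<\sqrt{2/\pi}$ and both fail if $\alpha>\sqrt{2/\pi}$. Either condition implies $k=O(\log t)$ and $r/t\to0$.

## 4. ASYMPTOTIC OPTIMALITY

The benchmark for an individual image is the *denoisability*
$$D_r=\min_f\frac1N\sum_{i\in I}\Lambda\big(x_i,f(C_i,Z_i)\big),$$
where $f$ ranges over all maps $\mathcal A^{\mathcal S_r}\times\mathcal A\to\mathcal A$. The minimizing rule may depend on both the clean and the noisy image.

**Theorem 1** *Assume (3). For every $\mathbf x\in\mathcal A^{\mathbb N^2}$,*
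$$L_{\mathsf{univ}}-D_{g(t)}\to0\quad\text{almost surely as }m,n\to\infty.\tag{5}$$

For a random clean image $\mathbf X$, let $\mathbb D_{m,n}$ be the least expected loss of any $m\times n$ denoiser, and let $\mathbb D=\inf_{m,n}\mathbb D_{m,n}$.

**Theorem 2** *Assume (3), and let $\mathbf X$ be spatially stationary and ergodic. Then*

(a) $\limsup_{m,n\to\infty}L_{\mathsf{univ}}\le\mathbb D$ *almost surely;*

(b) $\lim_{m,n\to\infty}E[L_{\mathsf{univ}}]=\mathbb D$.

The last result identifies the growth rates for which (5) holds for all channels and losses.

**Theorem 3**

(a) *Theorems 1 and 2 remain true with (4) in place of (3).*

(b) *Suppose that (4) fails. Take Hamming loss and the $M$-ary symmetric channel with error probability $0<\delta<1-1/M$. Then (5) fails for some $\mathbf x$. The same holds for any other family of denoisers in place of the DUDE.*

*Remark:* No restriction is placed on the ratio $m/n$ in these limits.

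## 5. THE COUNTING PROOF

Fix $\mathbf x$, $m$, $n$ and $r$. The array $\hat q$ is an estimate of the unobservable counts
$$q(a,c,b)=|\{i\in I:x_i=a,\ C_i=c,\ Z_i=b\}|.$$
We regard the error $\Delta=q-\hat q$ as a vector with $M^{k+2}$ coordinates.

**Lemma 1** *The DUDE of radius $r$ has loss $L$ satisfying*
$$0\le L-D_r\le\Lambda_{\max}\Big(\frac{\|\Delta\|_1}{N}+\frac{4r}{t}\Big).$$

*Proof.* The lower bound holds because the DUDE applies the single rule $\hat f$ throughout $I$ and losses are nonnegative.

For any rule $f$, put $\Lambda_f(a,c,b)=\Lambda(a,f(c,b))$. The total loss of $f$ on $I$ is $\langle q,\Lambda_f\rangle$, and by (2) the rule $\hat f$ minimizes $\langle\hat q,\Lambda_f\rangle$. Hence
$$\langle q,\Lambda_{\hat f}-\Lambda_f\rangle\le\langle\Delta,\Lambda_{\hat f}-\Lambda_f\rangle\le\Lambda_{\max}\|\Delta\|_1.$$
The locations outside $I$ add at most $4\Lambda_{\max}rN/t$ to the total loss. ∎

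By (1), we have $\Delta=\sum_{i\in I}\phi_i$, where $\phi_i(a,c,b)=\mathbf 1\{C_i=c\}\,\xi_i(a,b)$ and
$$\xi_i(a,b)=\mathbf 1\{x_i=a,\ Z_i=b\}-\Pi^{-1}(Z_i,a)\,\Pi(a,b).$$
The array $\xi_i$ is a function of $Z_i$ alone. It has mean zero, because
$$E[\Pi^{-1}(Z_i,a)]=(\mathbf\Pi\mathbf\Pi^{-1})(x_i,a)=\mathbf 1\{x_i=a\}.$$
Also $\|\phi_i\|_2\le\|\phi_i\|_1\le\gamma$.

**Lemma 2** *For every integer $p\ge1$,*
$$E\|\Delta\|_2^{2p}\le\big(4p\gamma^2(k+1)N\big)^p.$$

*Proof.* Expand
$$\|\Delta\|_2^{2p}=\sum_{(i_1,\dots,i_{2p})\in I^{2p}}\langle\phi_{i_1},\phi_{i_2}\rangle\cdots\langle\phi_{i_{2p-1}},\phi_{i_{2p}}\rangle.$$
Each term has absolute value at most $\gamma^{2p}$. Call two positions $h\ne l$ of a tuple *adjacent* if $\|i_h-i_l\|_2\le r$. If a position $l$ is adjacent to no other, then $Z_{i_l}$ enters the term only through $\xi_{i_l}$, and the term is linear in $\xi_{i_l}$. By independence, such a term has mean zero.

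In every other tuple there are $p$ positions such that each of the remaining $p$ is adjacent to one of them. To see this, following Ore [7], take a maximal set $J$ of pairwise nonadjacent positions. Every position outside $J$ is adjacent to one in $J$, and every position in $J$ is adjacent to one outside. Take the smaller of $J$ and its complement, and enlarge it to size $p$.

These $p$ positions can be chosen in at most $4^p$ ways, and their entries in at most $N^p$ ways. Each of the other $p$ entries then has at most $p(k+1)$ possible values. So at most $(4p(k+1)N)^p$ terms have nonzero mean. ∎

*Proof of Theorem 1.* Fix $\varepsilon>0$. By Cauchy–Schwarz, $\|\Delta\|_1^2\le M^{k+2}\|\Delta\|_2^2$. Markov's inequality and Lemma 2 therefore give
$$P(\|\Delta\|_1>\varepsilon N)\le\left(\frac{4p\gamma^2(k+1)M^{k+2}}{\varepsilon^2N}\right)^{p}.$$
Take $p=\lceil\ln N\rceil$. Since $N\ge t^2$, we have $p/N\le4(\ln t)/t^2$ for $t\ge2$. By (3), the fraction in parentheses is at most $e^{-2}$ once $t$ is large, and the probability is then at most $(mn)^{-2}$.

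This is summable over all pairs $(m,n)$. By the Borel–Cantelli lemma, $\|\Delta\|_1/N\to0$ almost surely, and Lemma 1 gives (5). ∎

*Proof of Theorem 2.* We use (5), which holds for a random clean image by Fubini's theorem. We also use the Dunford–Zygmund ergodic theorem [8, Section 6.1]: for a bounded function of a stationary ergodic field, the averages of its translates over $[0,m)\times[0,n)$ converge almost surely to its mean as $\min\{m,n\}\to\infty$. The pair $(\mathbf X,\mathbf Z)$ is stationary and ergodic, since it is a pixelwise function of $\mathbf X$ and an independent i.i.d. field.

Fix $U=V_{m_0\times n_0}$ and an optimal denoiser on $U$. At some location $u\in U$, its output $h(Z(U))$ has expected loss at most $\mathbb D_{m_0,n_0}$. Once $g(t)\ge m_0+n_0$, estimating $X_i$ by $h(Z(U+i-u))$ is a sliding-window rule of radius $g(t)$. Thus
$$D_{g(t)}\le\frac1N\sum_{v\in[0,m)\times[0,n)}\Lambda\big(X_{u+v},h(Z(U+v))\big).$$
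The right side converges almost surely to $E\Lambda(X_u,h(Z(U)))\le\mathbb D_{m_0,n_0}$. Using (5) and taking the infimum over the countably many pairs $(m_0,n_0)$ proves (a).

Since losses are bounded, (a) gives $\limsup E[L_{\mathsf{univ}}]\le\mathbb D$. By definition, $E[L_{\mathsf{univ}}]\ge\mathbb D_{m,n}\ge\mathbb D$. This proves (b). ∎

## 6. THE EXACT RANGE OF WINDOW SIZES

Theorems 1 and 2 are now proved, and this section is needed only for Theorem 3. Both of its parts rest on an observation familiar from the study of repeats in random strings.

**Lemma 3** *If the components of $\mathbf Z$ are independent and $i\ne j$ are in $I$, then*
$$P(C_i=C_j)\le\max_cP(C_i=c).$$

*Proof.* Put $v=j-i$. The event says that $Z_u=Z_{u+v}$ for all $u\in\mathcal S_r+i$. Following $u,u+v,u+2v,\dots$ until it first leaves $\mathcal S_r+i$, we see that each such $Z_u$ must equal a specified pixel outside that set. The outside pixels, which are independent of $C_i$, therefore allow at most one value of $C_i$. ∎

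*Proof of Theorem 3(a).* Let $\rho$ be the largest entry of $\mathbf\Pi$ that is less than 1. Call a location $j$ *noisy* if $Z_j$ is not almost surely constant. At any other location $\xi_j$ is constant with mean zero, so $\phi_j=0$ almost surely.

Fix $i\in I$, and let $\ell$ be the number of noisy locations in $\mathcal S_r+i$. By the cancellation used in Lemma 2, $E\langle\phi_i,\phi_j\rangle=0$ unless $j=i$ or $j$ is one of these $\ell$ locations. In the latter case the inner product vanishes unless $C_i=C_j$, an event of probability at most $\rho^\ell$ by Lemma 3. Hence
$$\sum_{j\in I}E\langle\phi_i,\phi_j\rangle\le\gamma^2(1+\ell\rho^\ell)\le\gamma^2(1+\rho+\dots+\rho^\ell)\le\frac{\gamma^2}{1-\rho}.$$
Summing over $i$ and applying Cauchy–Schwarz gives
$$E\|\Delta\|_1\le\gamma\sqrt{\frac{M^{k+2}N}{1-\rho}},\tag{6}$$
which is $o(N)$ under (4).

To pass to almost sure convergence we use, as in [6], McDiarmid's inequality [9]. It states that if $F$ is a function of $N$ independent variables, and changing any one of them changes $F$ by at most $d$, then $P(F\ge EF+s)\le\exp(-2s^2/(Nd^2))$ for all $s>0$.

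One pixel affects at most $k+1$ of the $\phi_i$, so $F=\|\Delta\|_1$ qualifies with $d=2\gamma(k+1)$. Thus
$$P\big(\|\Delta\|_1\ge E\|\Delta\|_1+\varepsilon N\big)\le\exp\Big(-\frac{\varepsilon^2N}{2\gamma^2(k+1)^2}\Big).$$
Since $k=O(\log t)$, this is at most $(mn)^{-2}$ for large $t$. The Borel–Cantelli lemma, (6) and Lemma 1 give (5). The proof of Theorem 2 used (3) only through (5), so it applies unchanged. ∎

Lower bounds on the excess loss of arbitrary denoisers for sequences were obtained in [10]. For the threshold needed here, a direct argument suffices.

*Proof of Theorem 3(b).* There is a positive integer $A$ such that $t^2\le AM^k$ for infinitely many $t$. Take $m=n=t$ for such a $t$, let $\mathbf X$ be i.i.d. uniform, and put $\beta=\delta/(M-1)<1-\delta$.

The image $\mathbf Z$ is also i.i.d. uniform. Given $\mathbf Z$, the $X_i$ are independent, and $X_i$ equals $Z_i$ with probability $1-\delta$ and each other symbol with probability $\beta$. Every denoiser therefore has expected loss at least $\delta$.

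Divide $I$ into classes according to the value of $(C_i,Z_i)$. Consider the rule that outputs the common clean symbol on each class where $\mathbf X$ is constant, and outputs $Z_i$ on every other class. It is one of the rules competing in $D_r$, and it can err at $i$ only if $X_i\ne Z_i$.

By Lemma 3, the expected number of other members of the class of $i$ is at most $t^2M^{-k}\le A$. With probability at least $1/2$, the class therefore has size at most $2A$. Given any such $\mathbf Z$, with probability at least $\beta^{2A}$ the clean image is constant on the class and differs there from $Z_i$. On that event the rule is correct although $X_i\ne Z_i$.

It follows that $E[D_r]\le\delta-\beta^{2A}/2$. Hence every family of denoisers has
$$E[L_{\hat X}-D_{g(t)}]\ge\beta^{2A}/2$$
for infinitely many $t$. If (5) held for every $\mathbf x$, Fubini's theorem and bounded convergence would make this expectation tend to zero. ∎

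## 7. A BINARY COUNTEREXAMPLE FOR A BSC

The condition printed in [1] is insufficient even for a blank page. Take $\mathcal A=\{0,1\}$, Hamming loss, a binary symmetric channel (BSC) with $0<\delta<1/2$, and the all-zero image. This image is also a stationary ergodic source, and $D_r=\mathbb D=0$.

Let $m=n=t$ and $g(t)=\alpha\log_2t$ with $0<\alpha<1/4$, the choice suggested in [1]. Then $k\sim\pi\alpha^2(\log_2t)^2$. By Lemma 3, the context of a given $i\in I$ recurs elsewhere in $I$ with probability at most $t^2(1-\delta)^k$, which tends to zero.

When the context does not recur, the sum in (2) at $(c,b)=(C_i,Z_i)$ equals
$$\begin{cases}-\delta^2/(1-2\delta)&\text{if }\hat x=Z_i,\\[2pt] (1-\delta)^2/(1-2\delta)&\text{if }\hat x\ne Z_i.\end{cases}$$
The DUDE then leaves the pixel unchanged. Since $|I|/N\to1$, we get $E[L_{\mathsf{univ}}]\to\delta>0$. Losses are bounded, so (5) and both conclusions of Theorem 2 fail for this $g$.

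## 8. CONCLUSION

Under (3), the optimality of the DUDE follows from a single cancellation: a product of pixel errors has mean zero whenever one of its pixels lies outside the windows of all the others. Counting the remaining products proves the theorem for rectangles of any shape. The second moment and McDiarmid's inequality extend the result to (4), and symmetric channels show that this cannot be weakened. Thus the theorem of [1] holds for all invertible channels and all losses exactly when the number of contexts is $o(t^2)$.
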